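\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.2cm]{geometry}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\al}{\alpha}
\newcommand{\e}{\varepsilon}
\newcommand{\am}{\mathfrak{a}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\BO}{\mathbf{0}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{teo}{Theorem}

\begin{document}

\title{Maximal correlation and rigidity of mixing\\ for linear random fields with heavy tails%
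\footnote{\textit{MSC 2020 subject classifications.} Primary 60G60, secondary 60E07, 60G10.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the dependence between arbitrary parts of a linear random field on $\ZZ^d$ with i.i.d.\ heavy-tailed innovations. For symmetric stable fields the maximal correlation is expressed through the $\al$-spectral covariance. The main result is a rigidity theorem for innovations with no stretched exponential moment, in particular for those with infinite variance, under a moment and summability condition that makes the defining series converge. The field can be strongly mixing, with no restriction on the sizes of the index sets, only if its transfer function is a Laurent polynomial divided by one binomial $1-\lambda\bz^{\bv}$. For all other filters the mixing coefficients take their largest possible values at every distance. The converse holds for symmetric stable innovations and for densities comparable to $(1+|x|)^{-1-\gamma}$. A parallel criterion for half-spaces identifies all $\rho$-mixing symmetric stable linear processes. Rigidity can fail once a stretched exponential moment, however weak, is finite.
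\end{abstract}

\section{Introduction}

The spectral covariance was proposed by Paulauskas \cite{Pa76,Pa13} as a substitute for the covariance when the variance is infinite. Damarackas and Paulauskas \cite{DP16} found its asymptotics for stable linear fields on $\ZZ^2$ with filters
\begin{equation}\label{power}
c_{i,j}=w_{(i,j)}(1+i)^{-\beta_1}(1+j)^{-\beta_2},\quad i,j\ge0,
\end{equation}
where $|w_{(i,j)}|$ is bounded away from $0$ and $\infty$. They observed that the two diagonal directions behave differently. Their results concern two values of the field. In the Gaussian theory the covariance does much more: it gives the dependence between any two \emph{sets} of values, and so decides whether the field is mixing. Our aim is the corresponding theory for heavy tails.

Let $(X_1,X_2)$ be a symmetric $\al$-stable ($S\al S$) vector, $0<\al<2$, with spectral measure $\Gamma$ on the unit circle. Its spectral covariance and its $\al$-spectral covariance \cite{DP17} are
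\[
\rho(X_1,X_2)=\int s_1s_2\,\Gamma({\rm d}\mathbf s),\qquad
\rho_\al(X_1,X_2)=\int|s_1s_2|^{\al/2}\,{\rm sign}(s_1s_2)\,\Gamma({\rm d}\mathbf s).
\]
If $X_i=\int f_i\dd M$ with $f_i\ge0$, where $M$ is an $S\al S$ random measure with control measure $\mu$, then $\rho_\al(X_1,X_2)=\int(f_1f_2)^{\al/2}\dd\mu$.

We work with the fields and transfer functions
\begin{equation}\label{field}
X_\bk=\sum_{\bj\in\ZZ^d}c_{\bk-\bj}\e_\bj,\quad \bk\in\ZZ^d,\qquad
C(\bz)=\sum_{\bk\in\ZZ^d}c_\bk\bz^\bk,\quad |z_1|=\dots=|z_d|=1.
\end{equation}
The innovations $\e_\bj$ are independent copies of a real random variable $\e$. The filter $c$ is real and not identically zero, and need not be causal or invertible. For $A\subset\ZZ^d$ let $X_A=(X_\bk)_{\bk\in A}$ and $\F_A=\sigma(X_A)$. The maximal correlation and the strong mixing coefficient are
\[
R(A,B)=\sup_{F\in L^2(\F_A),\,G\in L^2(\F_B)}{\rm Corr}(F,G),\qquad
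\am(A,B)=\sup_{U\in\F_A,\,V\in\F_B}|\PP(U\cap V)-\PP(U)\PP(V)|.
\]
We always have $4\am\le R\le1$. Let $R^*(n)$ and $\am^*(n)$ be the suprema over all pairs of sets at Euclidean distance at least $n$. The field is \emph{strongly mixing in Rosenblatt's sense} \cite{Ro} if $\am^*(n)\to0$; by Bradley \cite{Br93} this is equivalent to $R^*(n)\to0$. For a unit vector $\bu\in\RR^d$ let $R_\bu(n)$ and $\am_\bu(n)$ be the coefficients of the half-spaces $\{(\bk,\bu)\le0\}$ and $\{(\bk,\bu)\ge n\}$. For $d=1$ the condition $R_\bu(n)\to0$ is $\rho$-mixing. See \cite{Br05} for a survey.

For Gaussian fields, Kolmogorov and Rozanov \cite{KR} proved that $R(A,B)$ can be computed from linear functions alone. Helson and Sarason \cite{HS} then described all $\rho$-mixing stationary Gaussian sequences. In any dimension a continuous positive spectral density gives $R^*(n)\to0$ \cite{Ro}. For non-Gaussian linear processes there are sufficient conditions for strong mixing and absolute regularity between past and future \cite{Go,PT,Mo}. The bounds for linear fields in \cite{Do} depend on the sizes of the sets. These results do not control $R$. The maximal correlation of two \emph{single} stable variables was found by Bryc, Dembo and Kagan \cite{BDK} in a special case and by Chang and Chen \cite{CC} in general. We know of no earlier description of the heavy-tailed linear fields for which $R^*(n)$ or $R_\bu(n)$ tends to zero.

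The answer turns out to be algebraic. Suppose that $\EE\exp|\e|^\theta=\infty$ for all $\theta>0$, together with the summability assumption stated in Section 2. Then the field can be strongly mixing in Rosenblatt's sense only if
\begin{equation}\label{binom}
C(\bz)=\frac{P(\bz)}{1-\lambda\bz^\bv},\qquad P\text{ a Laurent polynomial},\quad \bv\in\ZZ^d\setminus\{\BO\},\quad -1<\lambda<1 .
\end{equation}
Otherwise $R^*(n)=1$ and $\am^*(n)=1/4$ for all $n$, however fast the filter decays. This requires neither regular variation nor a density. For $S\al S$ and Student innovations, among others, \eqref{binom} is also sufficient.

The mechanism is familiar from extreme value theory \cite{Rz,DR}: one large innovation prints a multiple of the filter on the field. If the part of this picture visible in $A$ cannot be produced from another site, an observer of $X_A$ knows which innovation was large. When an observer of $X_B$ can identify the same innovation, the two share a rare event and $R(A,B)=1$. Only geometric tails of the filter conceal the site.

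Section 2 contains the five theorems and some examples. Sections 3--7 contain their proofs, in the same order.

\section{Maximal correlation and criteria for mixing}

The first theorem is the stable form of the Kolmogorov--Rozanov theorem, with homogeneous functions in place of linear ones. For one-point sets it is essentially in \cite{CC}, and the reduction to the L\'evy measure follows the idea of that paper.

\begin{teo}\label{t1}
Let $X_t=\int f_t\dd M$, $t\in T$, be a countable $S\al S$ family, $0<\al<2$, with $\sigma$-finite control measure $\mu$. For $A\subset T$ let $\mathcal G_A$ consist of the functions $\varphi=g((f_t)_{t\in A})$ with $\int\varphi^\al\dd\mu\le1$, where $g:\RR^A\to[0,\infty)$ is Borel and $g(r\bx)=|r|g(\bx)$ for all $r\in\RR$. Then
\begin{equation}\label{KR}
R(A,B)=\sup_{\varphi\in\mathcal G_A,\ \psi\in\mathcal G_B}\rho_\al\Big(\int\varphi\dd M,\int\psi\dd M\Big).
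\end{equation}
\end{teo}

For the field \eqref{field} we call $\bc^A_\bj=(c_{\bk-\bj})_{\bk\in A}$ the \emph{pattern} of the site $\bj$ in $A$. With $S\al S$ innovations, \eqref{KR} reads as follows. Divide the sites with nonzero pattern in $A$ into classes $I$ of proportional patterns. Within each class let $a_\bj>0$ be proportional to $\|\bc_\bj^A\|_\infty$, with $\sum_{\bj\in I}a_\bj^\al=1$. Define classes $J$ and numbers $b_\bj$ from $B$ in the same way. Then $R(A,B)$ is the $\ell^2$ operator norm of the matrix with entries $\sum_{\bj\in I\cap J}(a_\bj b_\bj)^{\al/2}$. In particular,
\begin{equation}\label{pair}
R(\{\BO\},\{\bk\})=\sum_\bj|c_\bj c_{\bj+\bk}|^{\al/2}\Big/\sum_\bj|c_\bj|^\al .
\end{equation}

In Theorems \ref{t2}--\ref{t4} we assume one of the following conditions.
\begin{enumerate}[label=(A\arabic*)]
\item $\e$ is $S\al S$ and nondegenerate, $0<\al<2$, and $\sum|c_\bk|^\al<\infty$.
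\item $\EE\exp|\e|^\theta=\infty$ for every $\theta>0$. Moreover, for some $0<q\le2$ and $p>q$ we have $\sum|c_\bk|^q<\infty$ and $\EE|\e|^p<\infty$, and $\EE\e=0$ if $q>1$.
\end{enumerate}
The tail requirement in (A2) holds whenever some moment of $\e$ is infinite. It also holds for the lognormal law.

A site $\bj$ is \emph{isolated for} $A$ if $\bc^A_\bj\notin\RR\,\bc^A_{\bj'}$ for every $\bj'\ne\bj$.

\begin{teo}\label{t2}
Assume (A1) or (A2). There is a sequence $x_m\to\infty$, with $\pi_m:=\PP(|\e|\ge x_m)>0$, having the following property. If $\bj$ is isolated for $A$ and $0<\eta<1$, then there are a finite set $W\subset A$ and events $U_m\in\F_W$ such that, for all large $m$,
\begin{equation}\label{recover}
\PP\big(U_m\,\triangle\,\{|\e_\bj|\ge x_m\}\big)\le\eta\,\pi_m .
\end{equation}
Moreover, the following statements hold.
\begin{enumerate}
\item If some site is isolated for both $A$ and $B$, then $R(A,B)=1$.
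\item If infinitely many sites are isolated for a finite set $A$, then there is a function $F$ with $\EE F(X_A)=0$ and $\EE F(X_A)^2<\infty$ such that the sums $n^{-d/2}\sum_{\bk\in[1,n]^d}F(X_{A+\bk})$ are not tight.
\end{enumerate}
\end{teo}

Positive results need some regularity of $\e$. For instance, if $\e$ is integer-valued and $X_k=X_{k-1}/2+\e_k$, then $X_n$ determines the fractional part of $X_0$. We use one of two conditions, in which $K,\gamma>0$ are constants.
\begin{enumerate}[label=(B\arabic*)]
\item $\e$ is infinitely divisible without Gaussian part, and its L\'evy measure satisfies $Q(tD)\le Kt^{-\gamma}Q(D)$ for all Borel sets $D$ and all $t\ge1$.
\item $\e$ has a density $f$ with $K^{-1}\le(1+|x|)^{1+\gamma}f(x)\le K$ for all $x$.
\end{enumerate}
The $S\al S$ laws satisfy both with $\gamma=\al$. All Student laws satisfy (B2).

\begin{teo}\label{t3}
Let $d\ge1$ and assume (A1) or (A2).
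\begin{enumerate}
\item If $C$ is not of the form \eqref{binom}, then $R^*(n)=1$ and $\am^*(n)=1/4$ for all $n$.
\item If $C$ is of the form \eqref{binom} and (B1) or (B2) holds, then $R^*(n)\to0$ at least exponentially fast.
\end{enumerate}
\end{teo}

We say that $c$ is \emph{geometric in the direction} $\bu$ if there are $\bv\in\ZZ^d$ with $(\bv,\bu)>0$, $\lambda\in(-1,1)$ and $t_0\in\RR$ such that
\begin{equation}\label{geom}
c_{\bk+\bv}=\lambda c_\bk\qquad\text{whenever }(\bk,\bu)\ge t_0 .
\end{equation}
The value $\lambda=0$ covers filters that vanish on such a half-space.

\begin{teo}\label{t4}
Let $d\ge1$, let $\bu$ be a unit vector, and assume (A1) or (A2).
\begin{enumerate}
\item If $c$ is not geometric in at least one of the directions $\pm\bu$, then $R_\bu(n)=1$ for all $n$. If $d\ge2$, then also $\am_\bu(n)=1/4$ for all $n$.
\item If $c$ is geometric in both directions and (B1) holds, then $R_\bu(n)\to0$ at least exponentially fast. Under (A1),
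\begin{equation}\label{rate}
\lim_{n\to\infty}\frac{\ln R_\bu(n)}{n}=-\frac{\al\kappa}{2},\qquad
\kappa:=-\lim_{n\to\infty}\frac1n\ln\sup_{|(\bk,\bu)|\ge n}|c_\bk|\in(0,\infty].
\end{equation}
\end{enumerate}
\end{teo}

We do not prove part 2 of Theorem \ref{t4} under (B2) alone. The last theorem shows that in (A2) the words ``for every $\theta>0$'' cannot be replaced by one fixed $\theta$, however small.

\begin{teo}\label{t5}
Let $d=1$ and $0<\theta\le1$, and let $\e$ have density proportional to $\exp(-|x|^\theta)$, so that $\EE\exp|\e|^\theta=\infty$. Then every causal stationary autoregression of finite order satisfies $R^*(n)\to0$.
\end{teo}

We end the section with examples. In each of them (A1) or (A2) is assumed.

\medskip\noindent\emph{Linear processes.} For $d=1$ the filter is geometric in both directions exactly when
\[
C(z)=\frac{P(z)}{(1-\lambda_1z^{v_1})(1-\lambda_2z^{-v_2})},\qquad v_1,v_2\ge1,\quad|\lambda_1|,|\lambda_2|<1 .
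\]
By Theorem \ref{t4} these are precisely the $\rho$-mixing $S\al S$ linear processes. With $S\al S$ innovations the filter $c_k=2^{-|k|}$ gives a $\rho$-mixing process with $R^*(n)\equiv1$.

A causal ARMA filter in reduced form is geometric exactly when its autoregressive polynomial divides some $1-\lambda z^v$. So, under (B1) or (B2), the process is $\rho$-mixing if and only if the zeros of this polynomial are simple and their ratios are roots of unity.

For example, let $C(z)=(1-az)^{-1}(1-bz)^{-1}$ with $0<b<a<1$. The ratios $c_{k+1}/c_k$, $k\ge0$, are distinct, so all sites $j\le0$ are isolated for $\{0,1\}$. With Student innovations, $(X_k,X_{k+1})$ is therefore a geometrically ergodic Markov chain \cite{Mo} for which the usual central limit theorem fails for some square integrable function. The known examples \cite{Br83,Ha} were constructed specially for this purpose.

\medskip\noindent\emph{Spatial autoregressions.} The field $X_\bk=a\sum_{|\mathbf e|=1}X_{\bk+\mathbf e}+\e_\bk$ on $\ZZ^2$, with $0<|a|<1/4$, has $\am^*(n)\equiv1/4$. Indeed, $1/C$ has a two-dimensional Newton polygon and so cannot divide a binomial.

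Next let $c_{i,j}=a^ib^j$ for $i,j\ge0$, with $0<|a|,|b|<1$, and assume (B1). Then $R_\bu(n)\to0$ if $u_1u_2\le0$, while $R_\bu(n)\equiv1$ if $u_1u_2>0$. In the first case \eqref{geom} holds for $\pm\bu$ with a coordinate vector $\bv$ or with $\lambda=0$. If $u_1,u_2>0$, a vector $\bv$ as in \eqref{geom} would have to preserve both edges of the quadrant, which is impossible. Thus the difference between the two diagonals, seen in \cite{DP16} at the level of rates, can decide whether a field is mixing at all.

\medskip\noindent\emph{The fields of \cite{DP16}.} The nonzero coefficients \eqref{power} are bounded below by a power of $1+|\bk|$. Hence \eqref{geom} fails whenever $\max(u_1,u_2)>0$, and $\am_\bu(n)\equiv1/4$ in every direction, however large $\beta_1$ and $\beta_2$ are.

If $w_{(i,j)}\equiv1$, three points already suffice for maximal correlation one. Every site $\bj\le\BO$ is isolated for $W=\{(0,0),(1,0),(0,1)\}$, so $R(W,W+\bk)=1$ for all $\bk$. In contrast, in the stable case the two-point coefficient \eqref{pair} tends to zero.

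\medskip
In the proofs, $K$ denotes positive constants that may change from line to line.

\section{Proof of Theorem \ref{t1}}

\subsection{An inequality for infinitely divisible vectors}

Let $A,B$ be finite, and let $(X_A,X_B)$ be infinitely divisible with no Gaussian part and with L\'evy measure $\nu$. Let $\mathcal H_A$ be the closed subspace of $L^2(\nu)$ formed by the functions $G(\bx_A)$ with $G(\BO)=0$, and let $P_A$ be the orthogonal projection onto it. We will show that
\begin{equation}\label{chaos}
R(A,B)\le\|P_AP_B\| .
\end{equation}

Realize the vector by the L\'evy--It\^o construction from a Poisson process with intensity $\nu$. Then $X_A$ is measurable with respect to the Poisson process of the nonzero projections $\bx_A$ of the points. Apply the Wiener--It\^o expansion \cite{LP} to the projected process. A centered $F\in L^2(\F_A)$ is an orthogonal sum $\sum_{n\ge1}I_n(g_n)$ of multiple integrals with symmetric kernels $g_n\in\mathcal H_A^{\otimes n}$, and $\EE F^2=\sum n!\|g_n\|^2$. Likewise a centered $F'\in L^2(\F_B)$ has kernels $g_n'\in\mathcal H_B^{\otimes n}$. Therefore
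\[
\EE FF'=\sum_{n\ge1}n!\,\langle g_n,g_n'\rangle\le\sum_{n\ge1}\|P_AP_B\|^n\,n!\,\|g_n\|\,\|g_n'\|\le\|P_AP_B\|\,\|F\|_2\|F'\|_2 ,
\]
which is \eqref{chaos}.

\subsection{The case of finite sets}

In the stable case $\nu$ is the image of $\mu\times Q$ under $(s,r)\mapsto r(f_t(s))_t$, where $Q({\rm d}r)=K_\al|r|^{-1-\al}{\rm d}r$. Let $G\in\mathcal H_A$ and $G'\in\mathcal H_B$ have norm one. Put
\[
g(\bx)=\Big(\int G(r\bx)^2\,Q({\rm d}r)\Big)^{1/\al},
\]
replacing infinite values by zero, and define $g'$ from $G'$. These functions are homogeneous and give $\varphi\in\mathcal G_A$, $\psi\in\mathcal G_B$. The Cauchy--Schwarz inequality in $r$ yields $\int GG'\dd\nu\le\int(\varphi\psi)^{\al/2}\dd\mu$. Together with \eqref{chaos} this proves the inequality $\le$ in \eqref{KR}.

For bounded continuous $\Phi$ vanishing near the origin we have $t^\al\,\EE\Phi((X_A,X_B)/t)\to\int\Phi\dd\nu$ as $t\to\infty$; see \cite[Corollary 8.9]{Sa}. Let $G\in\mathcal H_A$ and $G'\in\mathcal H_B$ be nonzero, continuous and compactly supported away from the origin. The product of the means of $G(X_A/t)$ and $G'(X_B/t)$ is $O(t^{-2\al})$, so
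\[
{\rm Corr}\big(G(X_A/t),G'(X_B/t)\big)\to\frac{\langle G,G'\rangle}{\|G\|\,\|G'\|}.
\]
Such functions are dense, and hence equality holds in \eqref{chaos}.

Now let $\varphi\in\mathcal G_A$ and $\psi\in\mathcal G_B$ come from $g$ and $g'$. Take $G=g^{\al/2}\ind\{1\le g\le e^s\}$, and similarly $G'$. Then $\|G\|^2$ and $\|G'\|^2$ are at most $2K_\al s$, while
\[
\langle G,G'\rangle=2K_\al\int_{\{\varphi\psi>0\}}(\varphi\psi)^{\al/2}\big(s-|\ln(\varphi/\psi)|\big)_+\dd\mu .
\]
Letting $s\to\infty$ gives the inequality $\ge$ in \eqref{KR}.

\subsection{The case of infinite sets}

By martingale convergence, $R(A,B)$ is the supremum over finite subsets of $A$ and $B$. The right side of \eqref{KR} has the same property. To see this, enumerate $A=\{t_1,t_2,\dots\}$ and put $E_i=\{f_{t_1}=\dots=f_{t_{i-1}}=0\ne f_{t_i}\}$. A function $\varphi\in\mathcal G_A$ vanishes off $\bigcup E_i$ and equals $|f_{t_i}|\,g((f_t/f_{t_i})_{t\in A})$ on $E_i$. The last factor can be approximated, in $L^\al$ of the finite measure $\ind_{E_i}|f_{t_i}|^\al\mu$, by nonnegative functions of finitely many ratios. So $\varphi$ is an $L^\al$ limit of homogeneous functions of finitely many $f_t$. Finally, $\varphi\mapsto\varphi^{\al/2}$ is continuous from $L^\al$ to $L^2$. \qed

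\section{Proof of Theorem \ref{t2}}

We may assume that $\sup|c_\bk|\le1$. Under (A1) we put $q=\al$. In this section $\|\cdot\|$ is the maximum norm.

\subsection{Choice of the levels}

The tail of $\e$ may be very irregular, so we look at it only at selected levels. They are a variant of P\'olya peaks \cite{DS}. Let $T(y)=\PP(|\e|\ge y)$ and $h=-\ln T$, and fix $y_0>0$ with $h(y_0)\ge1$. We will show that for every $\theta\in(0,1)$ there are arbitrarily large $x$ such that $h(x)\le x^\theta$ and
\begin{align}
h(y)&\ge(y/x)^\theta h(x),&& y_0\le y\le x,\label{left}\\
T(y)&\le2(x/y)^qT(x),&& y\ge x.\label{right}
\end{align}

Since $\EE\exp|\e|^{\theta/2}=\infty$, we have $\liminf_{y\to\infty}h(y)y^{-\theta}=0$. The lower semicontinuous function $h(y)y^{-\theta}$ attains its minimum over $[y_0,y_1]$ at some point $x'$. As $y_1\to\infty$, the minimum tends to $0$ and $x'\to\infty$. Under (A1) we have $T(y)\sim Ky^{-\al}$, and we can take $x=x'$.

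Under (A2) the upper semicontinuous function $y^qT(y)$ tends to zero. Let $x$ be a point where it attains its maximum over $[x',\infty)$. Then \eqref{right} holds. Once $\theta h(x')\ge q$, for $x'\le y\le x$ we have
\[
h(x)\le h(y)+q\ln(x/y)\le h(y)(x/y)^\theta .
\]
In particular $h(x)x^{-\theta}\le h(x')x'^{-\theta}$. This gives $h(x)\le x^\theta$ and extends \eqref{left} to $y_0\le y\le x'$.

Choose such levels $x_m\to\infty$ with $\theta=1/m$, $m\ge2$. Below we write $x=x_m$, $H=h(x_m)$ and $\pi=\pi_m=e^{-H}$, and all limits are taken as $m\to\infty$. Note that $H\to\infty$ and $H\le x^{1/m}$.

\subsection{Large and small terms}

This step is a truncation argument of Nagaev's type \cite{Na}. Fix a finite set $W$, and write $\bc_\bj=\bc_\bj^W$ and $b_\bj=\|\bc_\bj\|\le1$. Then $\sum b_\bj^q<\infty$. Given $\delta\in(0,1)$, call a site $\bj$ \emph{large} if $b_\bj|\e_\bj|>\delta x$. By \eqref{right} and \eqref{left}, for large $m$,
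\[
\sum_\bj\PP(\bj\text{ is large})\le2\delta^{-q}\pi\sum_\bj b_\bj^q+\#\{\bj:b_\bj>\delta\}\,\pi^{\delta^{1/m}}\le K\pi^{2/3}.
\]
By independence,
\begin{equation}\label{two}
\PP(\text{at least two sites are large})=o(\pi).
\end{equation}

Let $\bS=\sum_{\bj\ne\BO}\bc_\bj\e_\bj\ind\{\bj\text{ is not large}\}$. We will show that for every $L\ge1$ and every sufficiently small $\delta$,
\begin{equation}\label{expS}
\EE\exp(LH\|\bS\|/x)\to1 .
\end{equation}
Let $S=\sum Y_\bj$ be one coordinate of $\bS$, and let $s=\pm LH/x$. It is enough to prove that $\EE e^{sS}\le1+o(1)$ for both signs. Indeed, then $\EE\cosh(sS)\to1$. The identity $(e^{|t|}-1)^2=2e^{|t|}(\cosh t-1)$ and the Cauchy--Schwarz inequality give $\EE e^{|sS|}\to1$, and there are finitely many coordinates. By independence and Fatou's lemma, it suffices in turn to check that
\begin{equation}\label{sumY}
\sum_\bj\big(\EE e^{sY_\bj}-1\big)_+\to0 .
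\end{equation}

Under (A1) take $\delta\le1/(2L)$. Then $\EE Y_\bj=0$, $|sY_\bj|\le H/2$ and $\EE Y_\bj^2\le Kb_\bj^\al x^{2-\al}$. The sum in \eqref{sumY} is at most $KH^2e^{H/2}x^{-\al}$. This tends to zero because $e^H\le Kx^\al$.

Under (A2) we use the inequality $e^t\le1+t\,\ind\{q>1\}+|t|^qe^{|t|}$. If $q>1$, then $\EE\e=0$ gives $|\EE Y_\bj|\le b_\bj^q(\delta x)^{1-q}\EE|\e|^q$. Hence $\sum|s\,\EE Y_\bj|\le KHx^{-q}\to0$.

For the remaining term put $\zeta_\bj=H\min(|\e_\bj|/x,1)^{1/2}$. Then
\[
|sY_\bj|\le LH\min(|\e_\bj|/x,\delta)\le L\sqrt\delta\,\zeta_\bj .
\]
For $1\le t\le H$ and large $m$ we may apply \eqref{left} at $y=x(t/H)^2$, obtaining $h(y)\ge t$. Thus $\PP(\zeta_\bj\ge t)\le e^{-t}$ for all $t\ge1$, and $\EE e^{\zeta_\bj/2}\le K$. If $L\sqrt\delta\le(1-q/p)/2$, H\"older's inequality shows that $\EE|\e_\bj|^q\exp(L\sqrt\delta\,\zeta_\bj)\le K$. Therefore
\[
\sum_\bj\EE|sY_\bj|^qe^{|sY_\bj|}\le K(H/x)^q\sum_\bj b_\bj^q\to0 .
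\]
This proves \eqref{sumY}, and with it \eqref{expS}.

\subsection{Construction of the events}

By translation we may suppose that the isolated site is $\BO$. Fix $\bk_0\in A$ with $c_*:=c_{\bk_0}\ne0$, and a finite set $J\ni\BO$ such that
\begin{equation}\label{J}
\sum_{\bj\notin J}|4c_{\bk_0-\bj}/c_*|^q\le\eta/4 .
\end{equation}
For each $\bj\in J\setminus\{\BO\}$, the relation $\bc_\BO^A\notin\RR\bc_\bj^A$ can be seen from the coordinate $\bk_0$ and at most one other. So there are a finite set $W\subset A$ containing $\bk_0$ and a number $0<\tau<|c_*|/8$ with
\begin{equation}\label{sep}
{\rm dist}(\bc_\BO,\RR\bc_\bj)>3\tau,\qquad\bj\in J\setminus\{\BO\}.
\end{equation}
Put $Z=X_{\bk_0}/c_*$ and
\[
U_m=\big\{|Z|\ge x-\sqrt x,\ \ \|X_W-Z\bc_\BO\|\le\tau|Z|\big\}\in\F_W .
\]

The vector $X_W-\bc_\BO\e_\BO$ is independent of $\e_\BO$ and does not depend on $m$. For large $m$, the event $U_m$ occurs whenever $|\e_\BO|\ge x$ and this vector has norm at most $|c_*|\sqrt x$. Hence
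\begin{equation}\label{lowU}
\PP(U_m\cap\{|\e_\BO|\ge x\})\ge(1-o(1))\pi .
\end{equation}

We now bound $\PP(U_m)$ from above. Take $L=4/\tau$, and take $\delta\le\tau/2$ so small that \eqref{expS} holds. Then $\PP(\|\bS\|>\tau x/2)\le K\pi^2$. By this and \eqref{two}, outside an event of probability $o(\pi)$ at most one site is large and $\|\bS\|\le\tau x/2$. Suppose that this is so and that $U_m$ occurs. Then $|Z|\ge x/2$, and there are four possibilities.

$\bullet$ No site is large. Then $|c_*Z|\le\|X_W\|\le\tau x$, which is impossible.

$\bullet$ The large site is $\bj\in J\setminus\{\BO\}$. Then $\|X_W-\bc_\bj\e_\bj\|\le\tau x\le2\tau|Z|$. It follows that $\|\bc_\BO-\bc_\bj\e_\bj/Z\|\le3\tau$, contrary to \eqref{sep}.

$\bullet$ The large site is $\bj\notin J$. Then $|c_{\bk_0-\bj}\e_\bj|\ge|c_*|x/2-\tau x\ge|c_*|x/4$. By \eqref{right} and \eqref{J}, the total probability of these events is at most $\eta\pi/2$.

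$\bullet$ The large site is $\BO$. Then $X_W=\bc_\BO\e_\BO+\bS$, so $|\e_\BO|\ge x-D$, where $D=\sqrt x+\|\bS\|/|c_*|\le x/2$. The variable $D$ is independent of $\e_\BO$. When $D\le x/2$, inequality \eqref{left} gives $h(x-D)\ge H(1-D/x)$. The probability of this case is therefore at most
\[
\pi\,\EE e^{HD/x}=(1+o(1))\pi ,
\]
by \eqref{expS} and the relations $1/|c_*|\le L$ and $H/\sqrt x\to0$.

Thus $\PP(U_m)\le(1+\eta/2+o(1))\pi$. Together with \eqref{lowU} this proves \eqref{recover}.

\subsection{The two consequences}

The indicator of $\{|\e_\bj|\ge x\}$ has variance $(1+o(1))\pi$. If $\bj$ is isolated for $A$ and for $B$, this indicator lies within $L^2$ distance $\sqrt{\eta\pi}$ of both $L^2(\F_A)$ and $L^2(\F_B)$. Letting $m\to\infty$ and then $\eta\to0$ gives statement 1.

For statement 2, denote the normalized sums by $T_nF$, and suppose that they are tight for every centered square integrable $F$. The maps $T_n$ are linear and continuous into the space of random variables with convergence in probability. By the Banach--Steinhaus theorem they are equicontinuous. So there is a constant $K_0$ such that
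\begin{equation}\label{BS}
\PP(|T_nF|>K_0\|F\|_2)\le1/4\qquad\text{for all $n$ and $F$.}
\end{equation}

Take a set $J$ of $N>K_0^2$ isolated sites. Letting $\eta$ decrease slowly with $m$, we obtain events $U_{\bj,m}\in\F_A$, $\bj\in J$, that satisfy \eqref{recover} with error $o(\pi)$. Put
\[
F=\sum_{\bj\in J}\big(\ind_{U_{\bj,m}}-\PP(U_{\bj,m})\big),\qquad n=\lfloor\pi^{-1/d}\rfloor .
\]
Then $\|F\|_2^2\sim N\pi$. With probability tending to $e^{-1}$, no innovation with index in $J+[1,n]^d$ reaches the level $x$ in absolute value. Since $Nn^d\,o(\pi)\to0$, with the same limiting probability none of the translates of the events $U_{\bj,m}$ by $[1,n]^d$ occurs. In that case
\[
|T_nF|=n^{d/2}\sum_{\bj\in J}\PP(U_{\bj,m})\sim\sqrt N\,\|F\|_2 .
\]
This contradicts \eqref{BS}. \qed

\section{Proof of Theorem \ref{t3}}

Condition \eqref{binom} says that $c_{\bk+\bv}=\lambda c_\bk$ for all but finitely many $\bk$. Recall also that $c_\bk\to0$ as $|\bk|\to\infty$.

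\subsection{The case where \eqref{binom} fails}\label{fails}

The site $\BO$ is isolated for $\ZZ^d$. Indeed, if $c_\bk=tc_{\bk-\bj}$ for all $\bk$ and some $\bj\ne\BO$, then taking suprema gives $|t|=1$. Hence $|c|$ is periodic, and so $c=0$.

The site $\BO$ is also isolated for every set $B$ with finite complement. Suppose that $c_\bk=tc_{\bk-\bj}$ on $B$ with $\bj\ne\BO$. If $|t|<1$, then \eqref{binom} holds with $(\bv,\lambda)=(\bj,t)$. If $|t|>1$, it holds with $(-\bj,1/t)$. If $|t|=1$, then $c$ vanishes on every line $\bk+\ZZ\bj$ contained in $B$, and near both ends of each of the finitely many other such lines. Then $c$ has finite support, and \eqref{binom} holds with $\lambda=0$. Each case contradicts our assumption.

Fix $n$ and $\eta$. Theorem \ref{t2} with $A=\ZZ^d$ gives a finite set $W$ and events $U_m\in\F_W$ satisfying \eqref{recover} for the site $\BO$. Apply the theorem again to $B=\{\bk:{\rm dist}(\bk,W)\ge n\}$. We obtain a finite set $W'\subset B$ and events $V_m\in\F_{W'}$ satisfying \eqref{recover} for the same site.

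Let $N=\lfloor\pi_m^{-1}\ln2\rfloor$ and take distinct points $\bl_1,\dots,\bl_N\in\ZZ^d$. Let $U$, $V$ and $E$ be the unions of the translates by these points of $U_m$, $V_m$ and $\{|\e_\BO|\ge x_m\}$, respectively. Then $\PP(E)=1-(1-\pi_m)^N\to1/2$, while $\PP(U\triangle E)\le\eta$ and $\PP(V\triangle E)\le\eta$. Therefore
\begin{equation}\label{quarter}
\am\Big(\bigcup_i(W+\bl_i),\ \bigcup_i(W'+\bl_i)\Big)\ge\frac14-4\eta-o(1).
\end{equation}
If the points $\bl_i$ are far enough apart, the two unions are at distance at least $n$. Hence $\am^*(n)=1/4$, and so $R^*(n)=1$.

\subsection{The case of \eqref{binom} and (B1)}\label{B1}

It is enough to consider finite sets $A$ and $B$. The vector $(X_A,X_B)$ is infinitely divisible without Gaussian part. Its L\'evy measure is the sum over $\bj$ of the images of $Q$ under $r\mapsto r(\bc_\bj^A,\bc_\bj^B)$. For $G\in\mathcal H_A$ and $G'\in\mathcal H_B$ of norm one put
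\[
\varphi_\bj=\Big(\int G(r\bc_\bj^A)^2Q({\rm d}r)\Big)^{1/2},\qquad
\psi_\bj=\Big(\int G'(r\bc_\bj^B)^2Q({\rm d}r)\Big)^{1/2}.
\]
Then $\sum\varphi_\bj^2=\sum\psi_\bj^2=1$. By \eqref{chaos} and the Cauchy--Schwarz inequality,
\begin{equation}\label{phipsi}
R(A,B)\le\sup_{G,G'}\sum_\bj\varphi_\bj\psi_\bj .
\end{equation}
By (B1), the image of $Q$ under multiplication by $t\in(0,1]$ is at most $Kt^\gamma Q$. Since also $G'(\BO)=0$, we get
\begin{equation}\label{shrink}
\bc_\bj^B=t\,\bc_{\bj'}^B,\quad0\le t\le1\qquad\Longrightarrow\qquad\psi_\bj^2\le Kt^\gamma\psi_{\bj'}^2 .
\end{equation}
The same holds for $A$ and $\varphi$. So far the form of the filter has not been used.

Replacing $(\bv,\lambda)$ by $(2\bv,\lambda^2)$, we may assume that $\lambda\ge0$. Let $c_{\bk+\bv}=\lambda c_\bk$ for $|\bk|\ge t_0$. Suppose that ${\rm dist}(A,B)\ge n$, with $n$ so large that $i=\lfloor(n/2-t_0)/|\bv|\rfloor\ge1$. If ${\rm dist}(\bj,B)\ge n/2$, then $\bc_\bj^B=\lambda^i\bc^B_{\bj+i\bv}$. By \eqref{shrink}, the sum of $\psi_\bj^2$ over these sites is at most $K\lambda^{\gamma i}$. All other sites are at distance at least $n/2$ from $A$, so the sum of $\varphi_\bj^2$ over them obeys the same bound. Now \eqref{phipsi} gives $R^*(n)\le K\lambda^{\gamma i/2}$.

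\subsection{The case of \eqref{binom} and (B2)}\label{B2}

We first prove a fact about a stationary Markov chain $(\xi_k)$. Interlaced mixing of Markov chains is delicate (see \cite[Section 3.1]{Br05}), so we give the whole argument. It is a martingale decomposition of the kind used by Peyre \cite{Pe}.

\medskip\noindent\textbf{Claim.} \emph{Suppose that whenever $l-k\ge n$, the maximal correlation of $\xi_k$ and $\xi_l$ is at most $r$, both unconditionally and conditionally on any value of $\xi_h$, $h<k$. Then the chain satisfies $R^*(n)\le2r$.}
\medskip

Let $A,B\subset\ZZ$ be finite and at distance at least $n$. Let $F(\xi_A)$ and $G(\xi_B)$ be centered with unit variance. Split $A\cup B$ into consecutive blocks $D_1<D_2<\cdots$ lying alternately in the two sets. Let $\mathcal E_i=\sigma(\xi_k,\,k\le\max D_i)$, and let $\mathcal E_i$ be trivial for $i\le0$. Put
\[
\Delta_i=\EE(F|\mathcal E_i)-\EE(F|\mathcal E_{i-2})\quad\text{if }D_i\subset A,\qquad
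\Delta_i=\EE(G|\mathcal E_i)-\EE(G|\mathcal E_{i-2})\quad\text{if }D_i\subset B.
\]
The terms of the first kind sum to $F$, and those of the second kind sum to $G$. Also $\EE\Delta_i\Delta_j=0$ for $j\ge i+2$. Hence $\sum\|\Delta_i\|_2^2=2$ and $\EE FG=\sum\EE\Delta_i\Delta_{i+1}$.

By the Markov property, $\Delta_i$ depends only on the values of the chain on $D_i,D_{i-2},\dots$. So, given $\mathcal E_{i-1}$, the variable $\Delta_i$ is a function of $\xi_{D_i}$, and $\Delta_{i+1}$ is a centered function of $\xi_{D_{i+1}}$. Again by the Markov property, the conditional maximal correlation of these blocks equals that of their nearest endpoints. Thus $|\EE\Delta_i\Delta_{i+1}|\le r\|\Delta_i\|_2\|\Delta_{i+1}\|_2$. Summing over $i$ proves the claim.

\medskip
If $\lambda=0$, the field is finitely dependent, so let $\lambda\ne0$. Consider the chain $Y_k=\sum_{i\ge0}\lambda^i\e_{k-i}$. Its marginal density $g$ is bounded, continuous and positive. The numbers $w_i=1/((i+1)(i+2))$, $i\ge0$, sum to one. Hence $|Y_0|\ge y$ forces $|\lambda^i\e_{-i}|\ge w_iy$ for some $i$. Conditioning on all innovations except $\e_{-i}$ and summing over $i$, we obtain, for $y\ne0$,
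\[
g(y)\le\sum_{i\ge0}\ \sup_{|x|\ge w_i|y|}|\lambda|^{-i}f(x/\lambda^i)
\le K|y|^{-1-\gamma}\sum_{i\ge0}|\lambda|^{i\gamma}w_i^{-1-\gamma}.
\]
So $g(y)\le K(1+|y|)^{-1-\gamma}$. The time-reversed chain therefore has transition density
\[
\frac{g(x)f(y-\lambda x)}{g(y)}\ge K^{-1}g(x)\ind\{|x|\le1\}
\]
from $y$ to $x$.

Consequently, at each step the reversed chain restarts from a fixed law with some probability $1-\vartheta>0$, independently of its past. The probability of no restart in $n$ steps is $\vartheta^n$. For any initial law, only this event contributes to the expectation of a centered function of the initial state times a function of the state $n$ steps later. By the Cauchy--Schwarz inequality, the claim applies to the reversed chain with $r=\vartheta^{n/2}$. Hence $(Y_k)$ satisfies $R^*(n)\le2\vartheta^{n/2}$.

The field $Y_\bk=\sum_{i\ge0}\lambda^i\e_{\bk-i\bv}$ consists of independent copies of this chain, one on each line $\bk+\ZZ\bv$. For independent pairs of $\sigma$-fields, the maximal correlation of the joins is the supremum over the pairs (the Cs\'aki--Fischer theorem, \cite[Theorem 5.1]{Br05}). So this field satisfies $R^*(n)\le2\vartheta^{n/(2|\bv|)}$. By \eqref{binom}, $X$ is a finite moving average of it, and the assertion follows. \qed

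\section{Proof of Theorem \ref{t4}}

\subsection{The case of a non-geometric filter}

We begin with an observation, valid for any direction $\bu$. Suppose that $c$ does not vanish identically on $\Pi=\{\bk:(\bk,\bu)\ge s\}$, and that the site $\BO$ is not isolated for $\Pi$. Then
\begin{equation}\label{obs}
c_{\bk+\bv}=\lambda c_\bk\quad\text{on }\Pi,\qquad\text{for some $\bv$ and $\lambda$ with }(\bv,\bu)>0,\quad0<|\lambda|<1 .
\end{equation}
Indeed, $c_\bk=tc_{\bk+\bw}$ on $\Pi$ for some $\bw\ne\BO$ and $t\ne0$. Take $(\bv,\lambda)=(\bw,1/t)$ if $(\bw,\bu)\ge0$, and $(\bv,\lambda)=(-\bw,t)$ otherwise. The relation in \eqref{obs} then holds, and $(\bv,\bu)\ge0$. Iterating it from a nonzero coefficient gives $|\lambda|<1$. If $(\bv,\bu)=0$, we could also iterate backwards and obtain $|\lambda|>1$. This proves \eqref{obs}.

Let $A=\{(\bk,\bu)\le-1\}$ and $B=\{(\bk,\bu)\ge n+1\}$. We treat the case where $c$ is not geometric in the direction $\bu$; in the other case $A$ and $B$ exchange roles. A site $\bj$ is isolated for $B$ exactly when $\BO$ is isolated for $B-\bj$. The filter cannot vanish on $B-\bj$, and it cannot satisfy \eqref{obs} there. Hence every site is isolated for $B$.

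We will show that some site is isolated for $A$. Suppose that none is. Choose translates $\Pi_1\subset\Pi_2\subset\cdots$ of $A$ that exhaust $\ZZ^d$, with $c$ not identically zero on $\Pi_1$. The observation, applied to $-\bu$, gives relations $c_{\bk+\bv_i}=\lambda_ic_\bk$ on $\Pi_i$, where $(\bv_i,\bu)<0$ and $0<|\lambda_i|<1$.

The function $g_\bk=c_{\bk+\bv_1}-\lambda_1c_\bk$ vanishes on $\Pi_1$ and satisfies $g_{\bk+\bv_i}=\lambda_ig_\bk$ on $\Pi_i$. From any point of $\Pi_i$, repeated addition of $\bv_i$ leads into $\Pi_1$. Since $\lambda_i\ne0$, it follows that $g=0$ on every $\Pi_i$, and hence everywhere. Then $\sup|c|=|\lambda_1|\sup|c|$, a contradiction.

Thus some site is isolated for both sets, and $R_\bu(n)=1$ by Theorem \ref{t2}. If $d\ge2$, there are infinitely many $\bl\in\ZZ^d$ with $|(\bl,\bu)|\le1$. Apply \eqref{quarter} with such points $\bl_i$ and with the sets $W\subset A$, $W'\subset B$ given by Theorem \ref{t2} for the common isolated site. This yields $\am_\bu(n)=1/4$.

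\subsection{The case of a geometric filter}

By \eqref{geom}, the function $m(t)=\sup_{(\bk,\bu)\ge t}|c_\bk|$ satisfies $m(t+(\bv,\bu))=|\lambda|m(t)$ for $t\ge t_0$. The same holds for the direction $-\bu$, so the limit $\kappa$ in \eqref{rate} exists and is positive. Fix a finite $\kappa'\in(0,\kappa]$. Take $\lambda=0$ if $m$ vanishes eventually, and replace $(\bv,\lambda)$ by $(2\bv,\lambda^2)$. Then $0\le\lambda\le\exp(-\kappa'(\bv,\bu))$.

Let $A\subset\{(\bk,\bu)\le0\}$ and $B\subset\{(\bk,\bu)\ge n\}$ be finite, and let $\varphi,\psi$ be as in Section \ref{B1}. If $(\bj,\bu)\le n-s$ and $i=\lfloor(s-t_0)/(\bv,\bu)\rfloor\ge1$, then $\bc_\bj^B=\lambda^i\bc_{\bj+i\bv}^B$. By \eqref{shrink}, and by the same argument for $A$ and $-\bu$,
\[
\sum_{(\bj,\bu)\le n-s}\psi_\bj^2\le Ke^{-\gamma\kappa's},\qquad
\sum_{(\bj,\bu)\ge s}\varphi_\bj^2\le Ke^{-\gamma\kappa's},\qquad s\ge0 .
\]
Cut $\ZZ^d$ into $n+2$ layers by the hyperplanes $(\bj,\bu)=0,1,\dots,n$, and apply the Cauchy--Schwarz inequality in each layer. From \eqref{phipsi} we get
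\[
R_\bu(n)\le K(n+2)e^{-\gamma\kappa'n/2}.
\]

Under (A1) we have $\gamma=\al$, which gives the upper bound in \eqref{rate}. For the lower bound fix $\bk_0$ with $c_{\bk_0}\ne0$. By stationarity and \eqref{pair},
\[
R_\bu(n)\ge|c_{\bk_0}c_\bk|^{\al/2}\Big/\sum_\bj|c_\bj|^\al\qquad\text{whenever }|(\bk-\bk_0,\bu)|\ge n .
\]
Taking the supremum over $\bk$ completes the proof. \qed

\section{Proof of Theorem \ref{t5}}

Let $p$ be the order of the autoregression. We apply the claim of Section \ref{B2} to the Markov chain $\xi_k=(X_k,\dots,X_{k-p+1})$. Let $l-k\ge n\ge p$. Conditionally on $\xi_h$, $h<k$, write
\[
\xi_l=\mathbf V+\mathbf W ,
\]
where $\mathbf V$ is the contribution of the innovations $\e_j$ with $h<j\le k$. In the unconditional case take all $j\le k$. Let $\mathcal E$ be the $\sigma$-field generated by these innovations. Then $\xi_k$ is $\mathcal E$-measurable and $\mathbf W$ is independent of $\mathcal E$.

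The last $p$ innovations enter $\mathbf W$ through a fixed invertible triangular matrix $\Lambda$. Since $|x|^\theta$ is subadditive, the density $w$ of $\mathbf W$ satisfies
\[
e^{-D}w(\mathbf y)\le w(\mathbf y-\mathbf V)\le e^Dw(\mathbf y),\qquad D=\sum_{i=1}^p|(\Lambda^{-1}\mathbf V)_i|^\theta .
\]
For any $G$ with $\EE G(\xi_l)=0$ and $\EE G(\xi_l)^2=1$, it follows that
\[
\big|\EE(G(\xi_l)|\mathcal E)-\EE G(\mathbf W)\big|\le(e^D-1)\,\EE|G(\mathbf W)|,\qquad
\EE e^{-D}\cdot\EE|G(\mathbf W)|\le\EE|G(\xi_l)|\le1 .
\]
Hence the maximal correlation of $\xi_k$ and $\xi_l$ is at most $\|e^D-1\|_2/\EE e^{-D}$.

The filter decays exponentially, so $D\le K\sum_{j\ge0}\vartheta^{n+j}|\e_{k-j}|^\theta$ for some $\vartheta<1$. Also $\EE\exp(s|\e|^\theta)=(1-s)^{-1/\theta}$ for $s<1$. Therefore, for large $n$,
\[
1\le\EE e^{2D}\le\prod_{j\ge0}(1-2K\vartheta^{n+j})^{-1/\theta},
\]
and the right side tends to one as $n\to\infty$. The bound does not depend on $h,k,l$ or on the value of $\xi_h$. So the claim applies with $r=r_n\to0$, and $R^*(n)\to0$. \qed

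\end{document}
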